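\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}

\title{Stochastic Scheduling on Five Machines\\ Is Polylogarithmically Hard to Approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the non-preemptive scheduling of $n$ independent stochastic jobs on $m$ identical machines, with the expected sum of completion times as objective. This is the problem a scheduler faces when the confusion matrix of its classifier gives probabilities instead of exact counts. For fixed $m$, an $O(\log^2 n)$-approximation is known for arbitrary distributions, while the published hardness results concern only exact computation. We prove that a polylogarithmic loss is unavoidable. Under the randomized Exponential Time Hypothesis, for every fixed $m\ge5$ there is $c>0$ such that no polynomial-time algorithm has ratio $(\log n)^c$. The best achievable ratio is therefore $(\log n)^{\Theta(1)}$. Hardness of the same form holds against running time $\exp((\log n)^{m-3-\varepsilon})$ and, for a larger fixed $m$, under the sole assumption $\mathsf{NP}\not\subseteq\mathsf{SUBEXP}$. The proof has two parts. We first obtain a polynomial gap for satisfying a family of small monotone circuits with a light assignment. We then show that rare long jobs can force a scheduling policy to evaluate such circuits.

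\bigskip\noindent\textbf{Keywords:} Stochastic Scheduling, Parallel Machines, Hardness of Approximation, Monotone Circuits, Confusion Matrix
\end{abstract}

\section{Introduction}

A scheduler seldom knows how long a job will take, but it often has statistical information about it. Dugois, Fagnon and Lucarelli~\cite{DFL} propose to obtain this information from a classifier and its confusion matrix, and they ask how well it can be exploited to minimize the sum of completion times. They work on one machine and assume that the matrix counts the jobs of the instance exactly.

A confusion matrix measured on a test set gives less than exact counts. After normalization, each row is the distribution of the true class of a job with a given prediction. If jobs are drawn independently, we obtain the classical model of \emph{stochastic scheduling}, in which processing times are independent random variables with known distributions. On one machine, it is then optimal to sort the jobs by expected processing time~\cite{Rothkopf}, which is the \textsc{Min-Cost} rule of~\cite{DFL}.

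On several machines, the problem is much less understood. Since the work of M\"ohring, Schulz and Uetz~\cite{MSU}, most guarantees have depended on the coefficient of variation of the jobs. This parameter is large when a job predicted to be short occasionally turns out to be very long. Im, Moseley and Pruhs~\cite{IMP} removed the dependence at the price of a ratio $O(\log^2n+m\log n)$. Whether the ratio can be made constant is a central question of the area, and it has motivated a series of results on special distributions~\cite{EFMM,GMZ,AHSU,Hwang}.

In this paper, we show that the polylogarithmic form of the guarantee of~\cite{IMP} is the right one. Already on five machines, with unit weights and perfectly known distributions, every efficient algorithm loses a power of $\log n$.

\section{Model Definition and Contributions}

We are given $n$ jobs and $m$ identical machines. The processing times $p_j$ are independent, and their finite distributions are listed in the input. A job cannot be interrupted, and its processing time is revealed only by running it. A \textbf{policy} decides when to start each job from what it has observed so far. It may be randomized and may leave machines idle. Its cost is $\E[\sum_jC_j]$, where $C_j$ is the completion time of job $j$, and $\OPT$ is the least cost of a policy.

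In our instances, processing times are positive integers bounded by a polynomial in $n$, they take $O(\log n)$ distinct values, and probabilities have $O(\log n)$ bits. The number $m$ is always fixed, and asymptotic notation hides constants that depend on it. We write $[k]=\{1,\ldots,k\}$.

\medskip\noindent\textbf{Algorithms and assumptions.} An algorithm has \emph{ratio} $\alpha$ if it outputs a policy of cost at most $\alpha\cdot\OPT$. Its \emph{running time} covers both the computation of the policy and its execution on one realization. The Exponential Time Hypothesis (ETH) implies that no deterministic algorithm decides 3-CNF formulas with $M$ clauses in time $2^{o(M)}$~\cite{IPZ}. Randomized ETH gives the same for bounded-error algorithms. We write $\mathsf{SUBEXP}=\bigcap_{\varepsilon>0}\mathsf{DTIME}(2^{n^\varepsilon})$.

\medskip\noindent\textbf{Contributions and organization.} Our main result is the following.

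\begin{theorem}\label{th.main}
Assume randomized ETH. For every fixed $m\ge5$ and $0<\varepsilon<1$, there is $c>0$ such that no algorithm with running time $\exp(O((\log n)^{m-3-\varepsilon}))$ has ratio $(\log n)^c$ on $m$ machines. In particular, no polynomial-time algorithm has this ratio.
\end{theorem}

With~\cite{IMP}, this shows that the best polynomial-time ratio is $(\log n)^{\Theta(1)}$ for every fixed $m\ge5$. More machines allow weaker assumptions.

\begin{theorem}\label{th.det}
Under ETH, for every fixed $m\ge8$ there is $c>0$ such that no deterministic polynomial-time algorithm has ratio $(\log n)^c$ on $m$ machines. If $\mathsf{NP}\not\subseteq\mathsf{SUBEXP}$, then for every $A\ge1$ there are $m$ and $c>0$ such that no deterministic algorithm with running time $\exp(O((\log n)^A))$ has ratio $(\log n)^c$ on $m$ machines.
\end{theorem}

Both theorems also hold for algorithms that only estimate $\OPT$.

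There are two obstacles. First, each constraint that we impose on a policy uses its own time scale, and $K$ scales require a number of jobs exponential in $K$. We must therefore encode a formula with far fewer constraints than it has variables. We do so by addressing the variables digit by digit, with one digit for each machine beyond the third. Second, a gap of $(\log n)^c$ is then polynomial in the size of the formula. For constraint satisfaction with constant arity, such a gap is the subject of the sliding scale conjecture~\cite{BGLR,DHK}. We avoid this conjecture by working with monotone circuits of unbounded depth.

Section~\ref{sec.related} reviews earlier work. Section~\ref{sec.circuits} proves the gap for monotone circuits (Theorem~\ref{th.circuits}). Section~\ref{sec.game} introduces a probing game and embeds it into scheduling. Section~\ref{sec.reduction} reduces circuits to this game (Theorem~\ref{th.game}) and concludes the proofs.

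\section{Related Work}\label{sec.related}

On identical machines, starting jobs by non-decreasing expected processing time is optimal when the distributions are stochastically ordered~\cite{WVW}. For general distributions, the guarantees of~\cite{MSU,SSU} are linear in the squared coefficient of variation, and every index policy loses a power of this parameter~\cite{EFMM}. The bound of~\cite{IMP} is the best published one that does not depend on the distributions.

More is known for Bernoulli jobs, which take either time zero or one job-dependent value. Gupta, Moseley and Zhou~\cite{GMZ} obtain ratio $\tilde O(\sqrt m)$, and Antoniadis et al.~\cite{AHSU} give an approximation scheme for a constant number of sizes. Hwang~\cite{Hwang} gives a polynomial-time $m$-approximation and a quasi-polynomial-time approximation scheme. Under our assumptions, neither of Hwang's results extends to arbitrary distributions. He also proves an $\Omega(\log n)$ bound for policies with a fixed job order, using rare events on well-separated time scales. Section~\ref{sec.game} uses the same separation of scales.

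Moseley et al.~\cite{MPUZ} show that computing $\OPT$ exactly is $\#\mathsf P$-hard, and this remains true on two machines~\cite{Hwang}. These results do not exclude an approximation scheme.

Finding a lightest satisfying assignment of a monotone formula or circuit is known to be hard within almost polynomial factors~\cite{ABMP,DS,DHK}. Umans~\cite{Umans} obtains polynomial factors when the accepted set is monotone but the circuit describing it need not be. Marx~\cite{Marx} uses hashing to create gaps for monotone circuits in the parameterized setting. Our Lemma~\ref{lem.beam} also relies on hashing, but has polynomial size for a polynomial gap. The rest of Section~\ref{sec.circuits} adapts standard tools: aggregation of queries along a curve~\cite{ALMSS}, and low-degree testing by interpolation and power series~\cite{AS,HKSS}.

\section{A Polynomial Gap for Small Monotone Circuits}\label{sec.circuits}

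\begin{definition}[Circuit system]
A \emph{circuit system} consists of a set $\cV$ of inputs with positive integer weights $\omega$, a family $(\Gamma_e)_{e\in E}$ of monotone circuits, and positive integers $w$ (the budget) and $g$ (the gap). Every circuit has gates $1,\ldots,s$. A gate reads an input, or is the AND or the OR of two earlier gates, possibly equal. Gate $s$ is the output and does not read an input.

The system is \emph{positive} if some $\cS\subseteq\cV$ with $\omega(\cS)\le w$ is accepted by all circuits. It is \emph{negative} if every $\cS\subseteq\cV$ with $\omega(\cS)\le gw$ is accepted by at most half of them. Its \emph{size} is $N=\omega(\cV)+|E|+s+g+w$, and its \emph{width} is $W=\max\{s,g,\lceil\log N\rceil\}$.
\end{definition}

\begin{theorem}\label{th.circuits}
For every $\varepsilon>0$, there are $\gamma>0$ and a polynomial-time algorithm that maps a 3-CNF formula with $M$ clauses, $M$ large enough, to a circuit system with
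\[
N\le M^{O(1)},\qquad W\le M^\varepsilon,\qquad g\ge M^\gamma,\qquad |\cV|\le M^{4+\varepsilon}.
\]
The system is positive if the formula is satisfiable, and negative otherwise. A randomized polynomial-time algorithm with error probability $1/100$ achieves the same with $|\cV|\le M^{1+\varepsilon}$.
\end{theorem}

The main step shows that a monotone circuit can search for a satisfying assignment if it receives sparse advice. The circuit extends partial assignments one bit at a time and represents them by fingerprints. The advice tells it which fingerprints to keep.

\begin{lemma}\label{lem.beam}
Let $\psi$ be a 3-CNF formula with variables $y_1,\ldots,y_S$ and at most $S$ clauses, and let $0\le S'\le S$ and $G\ge1$ be integers. In time polynomial in $SG$, one can build a monotone circuit with \emph{main} inputs $y'_1,\ldots,y'_{S'}$ and further \emph{advice} inputs, and an integer $w_0\le(SG)^{O(1)}$ depending only on $S$ and $G$, with the following properties. Call an assignment \emph{admissible} if $y_t\le y'_t$ for all $t\le S'$.
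\begin{enumerate}
\item If $\psi$ has an admissible satisfying assignment, the circuit accepts for some advice with $w_0$ ones.
\item If the circuit accepts for some advice with at most $Gw_0$ ones, then $\psi$ has an admissible satisfying assignment.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $B=2GS$, let $p$ be a prime with $4B^2S^2<p\le8B^2S^2$, and let $w_0=Sp$. We define \emph{features} of a prefix $y=(y_1,\ldots,y_t)$, with values in $\F_p$. Each point $z\in\F_p$ gives the feature $z(y)=\sum_{i\le t}y_iz^i$. Each clause $c$ gives the feature $c(y)$, the number of its literals made true by $y$. Appending a bit $b$ at position $t$ adds to a feature $f$ a known quantity $f_{t,b}$.

The advice inputs are $x(t,z,a)$ for $t\in[S]$ and $z,a\in\F_p$. Let $\mathrm{ok}(t,b)$ be $y'_t$ if $b=1$ and $t\le S'$, and $1$ otherwise. For a point $z$, a feature $f$ and $a,a'\in\F_p$, let $\mathrm{Keep}_0(z,a,f,a')$ be $1$ if $a=a'=0$ and $0$ otherwise. For $t\in[S]$, put
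\begin{align*}
\mathrm{Ext}_t(z,a,f,a')&=\bigvee_{b\in\{0,1\}}\bigl(\mathrm{ok}(t,b)\wedge\mathrm{Keep}_{t-1}(z,a-bz^t,f,a'-f_{t,b})\bigr),\\
\mathrm{Keep}_t(z,a,f,a')&=\mathrm{Ext}_t(z,a,f,a')\wedge\bigwedge_{z'\in\F_p}\ \bigvee_{a''\in\F_p}\bigl(\mathrm{Ext}_t(z,a,z',a'')\wedge x(t,z',a'')\bigr).
\end{align*}
The output is $\bigwedge_z\bigvee_a\bigwedge_c\bigvee_{a'\ne0}\mathrm{Keep}_S(z,a,c,a')$.

For the first property, let $y^t$ be the prefix of length $t$ of the assignment, and set $x(t,z,a)=1$ exactly when $a=z(y^t)$. By induction, $\mathrm{Keep}_t(z,z(y^t),f,f(y^t))=1$ for all $z$ and $f$. Hence the circuit accepts.

For the second property, we construct a set $\mathcal Y_t$ of at most $B$ admissible prefixes of length $t$, and a set $\mathcal B_t$ of at most $2tB^2S$ points, such that:
\begin{itemize}
\item every point $z\notin\mathcal B_t$ is injective on $\mathcal Y_t$;
\item if $z,f\notin\mathcal B_t$ and $\mathrm{Keep}_t(z,a,f,a')=1$, then $(a,a')=(z(y),f(y))$ for some $y\in\mathcal Y_t$.
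\end{itemize}
Start with the empty prefix and $\mathcal B_0=\emptyset$. At step $t$, the \emph{candidates} are the at most $2B$ admissible extensions of the members of $\mathcal Y_{t-1}$. Two candidates agree on at most $S$ points. Add all these points to $\mathcal B_{t-1}$ to obtain $\mathcal B_t$. Then $|\mathcal B_t|\le2tB^2S<p/2$.

The advice has at most $Bp/2$ ones, so there is a point $z^*\notin\mathcal B_t$ for which $x(t,z^*,\cdot)$ has at most $B$ ones. Let $\mathcal Y_t$ be the set of candidates $y$ with $x(t,z^*,z^*(y))=1$. As $z^*$ is injective on the candidates, $|\mathcal Y_t|\le B$.

Suppose that $z,f\notin\mathcal B_t$ and $\mathrm{Keep}_t(z,a,f,a')=1$. By induction, the first conjunct gives a candidate $y$ with $(z(y),f(y))=(a,a')$. Likewise, the conjunct $z'=z^*$ gives a candidate $\tilde y\in\mathcal Y_t$ with $z(\tilde y)=a$. Injectivity of $z$ yields $y=\tilde y$, which completes the induction.

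Finally, take $z\notin\mathcal B_S$ in the output. The value $a$ that it provides identifies a single $y\in\mathcal Y_S$, and $c(y)\ne0$ for every clause $c$.
\end{proof}

\begin{remark}
Taking $S'=0$ and $G=S$ shows that the minimum number of ones in a satisfying assignment of a monotone circuit is NP-hard to approximate within some fixed power of the circuit size.
\end{remark}

The circuit of Lemma~\ref{lem.beam} is larger than the formula. To obtain small circuits, we apply the lemma to local tests of a low-degree encoding. The next lemma, proved in Appendix~\ref{app.lines}, lets us analyze these tests.

\begin{lemma}\label{lem.lines}
For every $\mu$ there is a constant $C_\mu$ with the following property. Let $G,\Delta\ge1$ be integers, let $q\ge C_\mu\Delta G^{\mu+2}$ be prime, and let $Z\subseteq\F_q^\mu\times\F_q$ with $|Z|\le Gq^\mu$. There is a set $\cP$ of at most $C_\mu G^{2\mu+2}$ polynomials in $\mu$ variables, of degree at most $\Delta$, such that at least $19/20$ of the pairs $(x,u)\in\F_q^\mu\times\F_q^\mu$ are \emph{good} in this sense: if $f$ has degree at most $\Delta$ and $(x+tu,f(t))\in Z$ for all $t\in\F_q$, then $f(0)=P(x)$ for some $P\in\cP$.
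\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th.circuits}]
We use the quasi-linear PCP theorem~\cite{BS,Dinur}. It maps the formula in polynomial time to a 3-CNF formula with $M'\le M(\log M)^{O(1)}$ clauses. The new formula is satisfiable if the original one is. Otherwise, every assignment violates at least a fraction $c_0$ of its clauses, for an absolute constant $c_0>0$. By repeating clauses, we may assume that $M'$ is a prime at least $M$, and we index the clauses by $\F_{M'}$.

Assume $\varepsilon<1$, put $\varepsilon'=\varepsilon/10$, and let $\mu$ be a large constant. Set
\[
L=\lceil(3M')^{1/\mu}\rceil,\quad \Delta=\mu L,\quad g=\lfloor L^{\varepsilon'/(10\mu)}\rfloor,\quad G=12g,\quad G'=C_\mu G^{2\mu+2},\quad k=\lceil10G'/c_0\rceil,
\]
and choose a prime $q=\Theta(L^{1+\varepsilon'})$. For large $M$, Lemma~\ref{lem.lines} applies and $k<M'$. Since $kG'\Delta=O(L^{1+0.8\varepsilon'})$, we also have
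\begin{equation}\label{eq.q}
(q-3k)/(2G')>3k\Delta .
\end{equation}
Identify the variables with points of $\{0,\ldots,L-1\}^\mu\subseteq\F_q^\mu$. A polynomial defines an assignment, with nonzero meaning true. Every assignment arises from a polynomial of degree at most $\Delta$.

\medskip\noindent\emph{Tests.} A test is a tuple $(\alpha,\alpha',x,u)\in\F_{M'}^2\times\F_q^\mu\times\F_q^\mu$. It selects the clauses $\alpha+i\alpha'$ for $i\in[k]$. Let $\xi$ be the curve of degree at most $3k$ such that $\xi(0)=x$ and $\xi(1),\ldots,\xi(3k)$ list the variables of these clauses. A set $Z\subseteq\F_q^\mu\times\F_q$ \emph{passes} the test if there is a polynomial $F(t,t')$, of degree at most $3k\Delta$ in $t$ and $\Delta$ in $t'$, such that
\begin{itemize}
\item the values $F(1,0),\ldots,F(3k,0)$ satisfy the selected clauses, and
\item $(\xi(t)+t'u,F(t,t'))\in Z$ for all $t,t'\in\F_q$.
\end{itemize}
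If the formula is satisfiable, the graph of a polynomial encoding a solution passes all tests.

Suppose that it is unsatisfiable and $|Z|\le Gq^\mu$. Take $\cP$ from Lemma~\ref{lem.lines}, and pick a random test. The selected clauses are pairwise independent. By Chebyshev's inequality, some member of $\cP$ satisfies all of them with probability at most $G'/(c_0k)\le1/10$. For $t\notin[3k]$, the pair $(\xi(t),u)$ is uniform. So, with probability at least $9/10$, at least half of these $q-3k$ pairs are good. In that case, if $F$ shows that $Z$ passes, then by~\eqref{eq.q} some $P\in\cP$ has $F(t,0)=P(\xi(t))$ for more than $3k\Delta$ values of $t$. The two polynomials are then identical, and $P$ satisfies the selected clauses. Hence $Z$ passes at most $1/5$ of the tests.

In the deterministic version, $E$ is the set of all tests. In the randomized version, $E$ consists of $200q^{\mu+1}$ independent random tests. By Hoeffding's inequality and a union bound over the $2^{q^{\mu+1}}$ sets $Z$, with probability at least $99/100$, each $Z$ as above passes at most $1/4$ of $E$.

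\medskip\noindent\emph{Circuits.} Encode the table of $F$ by $S'=q^3$ bits, one for each statement ``$F(t,t')=a$''. The validity of the table, the degree bounds and the selected clauses can be checked in time polynomial in $q$. With auxiliary variables, they are expressed by a 3-CNF formula $\psi_e$ of size $S=q^{O(1)}$, where the exponent is absolute. Apply Lemma~\ref{lem.beam} to $\psi_e$ to obtain $\Gamma_e$.

The inputs of the system are the elements of $\F_q^\mu\times\F_q$, of weight $|E|w_0$ each, and the advice inputs, private to each circuit, of weight $q^\mu$ each. The main input ``$F(t,t')=a$'' of $\Gamma_e$ is the element $(\xi(t)+t'u,a)$. The budget is $w=3|E|w_0q^\mu$. The constants $1$ and $0$ are simulated by two more inputs, of weights $1$ and $gw+1$. We convert the circuits to fan-in two and pad them to a common size $s$.

A satisfiable formula gives a set of weight $2|E|w_0q^\mu+1\le w$ accepted by all circuits. For an unsatisfiable formula, consider a set of weight at most $gw$. Its part $Z$ in $\F_q^\mu\times\F_q$ has at most $Gq^\mu$ elements, so it passes at most $1/4$ of $E$. Moreover, at most $1/4$ of the circuits receive more than $Gw_0$ ones of advice. By Lemma~\ref{lem.beam}, the system is negative.

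Finally, $s$ and the number of advice inputs per circuit are $M^{O(1/\mu)}$, and $q^\mu\le M^{1+2\varepsilon'}$. All stated bounds follow for $\mu$ large enough.
\end{proof}

\section{Scheduling as a Probing Game}\label{sec.game}

When long jobs are very rare, the cost of a policy is dominated by the event that all machines are blocked. What matters is how many jobs are still waiting at that moment.

\begin{definition}[Probing game]
A \emph{probing game} has $n$ jobs and $K$ \emph{hypotheses}. Hypothesis $h\in[K]$ has a \emph{prior} $\pi_h>0$ and gives each job an \emph{intensity} $\nu_h(j)\ge0$, with $\sum_j\nu_h(j)\le m$. Some jobs are \emph{mines}. A \emph{strategy} is a decision tree that probes all jobs one by one and learns whether each is a mine. If the mines form a set $I$ of $m$ jobs, let $R(I)$ be the number of jobs probed after the last mine. The \emph{cost} of the strategy is
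\[
\sum_{h}\pi_h\sum_{|I|=m}\nu_h(I)R(I),\qquad\text{where }\nu_h(I)=\prod_{j\in I}\nu_h(j),
\]
and $\val$ denotes the least cost of a strategy.
\end{definition}

Let $\Pi=\max_h\pi_h$, and let $0<\delta\le\min\{1/(4m),\min_h\pi_h\}$. We turn the game into a scheduling instance. For each $h\in[K]$, job $j$ belongs to class $h$ with probability $\delta^h\nu_h(j)$. It is then \emph{long}, with processing time
\[
\lambda_h=n^2\lceil\pi_h\delta^{-mh}\rceil\le2n^2\pi_h\delta^{-mh}.
\]
With the remaining probability, its processing time is $1$. The probability that some job is long is at most $2m\delta\le1/2$. A realization is \emph{pure} if exactly $m$ jobs are long and they all belong to the same class.

\begin{lemma}\label{lem.embed}
For every deterministic policy, pure realizations contribute at least $n^2\val/2$ to the cost. Moreover,
\[
\OPT\le2n^2\val+O\bigl(n^2\Pi(\delta K^mn+K\delta^{-mK})\bigr).
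\]
\end{lemma}
\begin{proof}
Run the policy as if mines never completed and all other jobs took one unit of time. Let it start nothing after an impossible history. List the jobs by starting time, breaking ties by index, and append the jobs that never start. Each entry of this list depends only on which earlier entries are mines, so this defines a strategy. If there are $m$ mines, no job listed after the last one ever starts.

The pure realization in which the jobs of $I$ belong to class $h$ has probability at least $\delta^{mh}\nu_h(I)/2$. Before time $\lambda_h$, it is indistinguishable from the run above. Thus at least $R(I)$ jobs start at time $\lambda_h$ or later. Summing over $h$ and $I$ gives the first claim.

For the second claim, follow an optimal strategy, with long jobs as mines. Start each job one time unit after the previous one, or as soon afterwards as a machine is free. By then, we know whether the previous job is long. Waiting occurs only while $m$ long jobs are running. Therefore, the sum of starting times is at most $n^2$ plus one term for each set $I$ of $m$ long jobs. This term is $R(I)\min_{j\in I}p_j$ if no other job is long, and $n\min_{j\in I}p_j$ otherwise.

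Pure realizations contribute at most $2n^2\val$ to the expectation of these terms. For the other realizations, fix the classes of the jobs of $I$, in one of $K^m$ ways, and let $h$ be the smallest class. Either some class exceeds $h$, or a job outside $I$ is long. Summed over $I$, the probability is thus $O(\delta^{mh+1})$, and the term is at most $n\lambda_h$. This gives $O(n^3\Pi\delta K^m)$ in total. Lastly, $n^2+\sum_j\E[p_j]=O(n^2\Pi K\delta^{-mK})$.
\end{proof}

\section{Evaluating Circuits in the Probing Game}\label{sec.reduction}

Fix $m\ge5$ and a circuit system whose size $N$ is large enough. Note that $\log N\le W\le N$. We set
\[
d=m-3,\qquad\kappa=2W^{m(m+6)},\qquad U_0=2|E|N\kappa^{\kappa+2},
\]
and we let $\Lambda=2^b$ be the least power of two with $\Lambda^{1/m}\ge\kappa N^{m+12}$. Thus $b=O(\log N)$.

\begin{theorem}\label{th.game}
For every multiple $U$ of $U_0$, one can build in time polynomial in $n$ a probing game with $U\le n\le N^{O(1)}U$ jobs and $K\le W^{O(1)}|\cV|^{1/d}$ hypotheses. The number $K$ and the priors do not depend on $U$, and the priors lie between $N^{-O(1)}$ and $N^{O(1)}$. If the system is positive, then $\val=O(W^4U)$. If it is negative, then $\val=\Omega(gW^4U)$.
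\end{theorem}

Each hypothesis will express a rule: once certain mines have been found, a set $A$ should be probed before a set $B$. This is easy to enforce when $A$ is much larger than $B$, because the strategy wants its last mine to lie in a small set. We can also force a set to precede one that is twice as large. For this, we arrange that two mines in the first set point to a tiny part of the second, which the strategy then wishes to keep for the end. This uses three mines, which explains the value of $d$. Chaining such steps gives a \emph{ladder} that leads from small sets to large ones. Combining the two kinds of rules, we obtain cycles, which a strategy can escape only by having probed some jobs in advance.

\subsection{Construction}

\noindent\textbf{Items and conditions.} The \emph{items} are the inputs, together with a \emph{token} $\tau_a$ of weight $1$ for each $a\in[s]$. Give each item $v$ a distinct address of $d$ digits $v[2],\ldots,v[d+1]\in[D]$, where $D=\lceil(|\cV|+s)^{1/d}\rceil$. In each circuit, every gate has two \emph{conditions}, each a pair made of a gate and an item:
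\begin{itemize}
\item a gate that reads input $v$ has the condition $(s,v)$ twice;
\item the AND of $a_1$ and $a_2$ has the conditions $(a_1,\tau_{a_1})$ and $(a_2,\tau_{a_2})$;
\item the OR of $a_1$ and $a_2$ has the condition $(a_1,\tau_{a_2})$ twice.
\end{itemize}
Informally, a condition $(a',v)$ of gate $a$ asks that $a'$ or $v$ be handled before $a$.

\medskip\noindent\textbf{Jobs.} Each $a\in[s]$ has a ladder. For $0\le y\le\ell=(d+2)b$, its \emph{rung} of height $y$ is a set $X_{a,y}$ of $2^yU$ jobs. Each item $v$ has a \emph{block} $J_v$ of $\omega(v)\Lambda^{d+1}U/N$ jobs. We write
\[
H_a=X_{a,\ell},\qquad H=\bigcup_aH_a,\qquad V=\bigcup_vJ_v,\qquad T_k=\bigcup_aX_{a,(k-1)b}\quad(1\le k\le d+1).
\]
Then $|V|\le\Lambda^{d+1}U$ and $n\le3|H|$.

Each job of a rung carries a \emph{word} in $[\kappa]^\kappa$, an \emph{index} in $[\kappa]^2$, a \emph{tag} in $E$ and a \emph{side} in $\{1,2\}$. In every rung, all combinations are equally frequent. A job of $T_1$ with tag $e$ and a job of $X_{a,b}\subseteq T_2$ with side $i$ together \emph{select} the $i$-th condition of gate $a$ in $\Gamma_e$.

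\medskip\noindent\textbf{Hypotheses.} A hypothesis is described by a \emph{level} $k\in\{0,\ldots,d\}$, \emph{context} sets $T'_i\subseteq T_i$ for $i\in[k]$, two sets $A$ and $B$, and numbers $\beta\ge|B|$, $\rho\ge|A|/\beta$ and $\varphi>0$. The context sets, $A$ and $B$ are disjoint. Put
\[
r=m-k\ge3,\qquad\theta=1/\lceil\rho^{1/r}\rceil .
\]
The intensity of a job is $1/|T_i|$ in $T'_i$, $1/\beta$ in $B$, $\theta/(\rho\beta)$ in $A$, and zero elsewhere. The prior is $\varphi U/\beta$. The total intensity is at most $\theta$ in $A$ and at most $1$ in each other set, and we have
\begin{equation}\label{eq.theta}
\rho\theta^r\le1,\qquad\rho\theta^{r-1}\ge2^{-m}\rho^{1/m}.
\end{equation}
Let $\varphi_0=1/(\kappa N^4)$. There are five families, with $T'_i=T_i$ unless stated otherwise.

\begin{description}
\item[Links.] For $0\le k\le d$, $a\in[s]$, $kb\le y<\ell$ and $t=(t_1,t_2)\in[\kappa]^2$, there is a hypothesis of level $k$. Its set $A$ consists of the jobs of $X_{a,y}$ whose word has letter $t_2$ at position $t_1$. Its set $B$ consists of the jobs of $X_{a,y+1}$ with index $t$. We take $\beta=|B|$, $\rho=|A|/|B|=\kappa/2$ and $\varphi=\kappa^{-2}$.

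\item[Locks.] For $k\in\{0,1\}$ and $a\in[s]$, there is a hypothesis of level $k$ with $A=H_a$ and $B=J_{\tau_a}$. For $k=1$ and $a=s$, the set $B$ also includes the blocks of all inputs. We take $\beta=\Lambda^{d+1}U$, $\rho=\Lambda$ and $\varphi=\varphi_0$.

\item[Filters.] For $2\le k\le d$, $a,a'\in[s]$, $i\in\{1,2\}$ and $z\in[D]$, there is a hypothesis of level $k$. The set $T'_2$ consists of the jobs of $X_{a,b}$ with side $i$. The set $T'_1$ consists of the jobs of $T_1$ that select, together with these, a condition $(a',v)$ with $v[k]=z$. We take $A=H_{a'}$, $B=\bigcup_{v[k]=z}J_v$, $\beta=\Lambda^{d+1}U$, $\rho=\Lambda$ and $\varphi=\varphi_0$.

\item[Penalties.] For $a,a',i,z$ as above, there is a hypothesis of level $d$. The sets $T'_1$ and $T'_2$ are defined as for filters, with $v[d+1]=z$. We take $A=\bigcup_{v[d+1]=z}J_v$, $B=X_{a',db}$, $\beta=\Lambda^dU$, $\rho=\Lambda$ and $\varphi=\varphi_0$.

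\item[Price.] One hypothesis of level $0$ has $A=H$, $B=V$, $\beta=\Lambda^{d+1}U$, $\rho=s\Lambda$ and $\varphi=W^4N/(w\rho\theta^{m-1})$. By~\eqref{eq.theta}, $\varphi\le\varphi_0$.
\end{description}

There are $O(s\ell\kappa^2)$ links and $O(s^2D)$ other hypotheses. This gives all the claims of Theorem~\ref{th.game} except the two bounds on $\val$, which we prove next.

\subsection{Positive systems}

Let $\cS$ have weight at most $w$ and be accepted by all circuits. The \emph{order of $e$} lists the gates of $\Gamma_e$ that are true on $\cS$ in increasing order, followed by the false gates in increasing order. Since gate $s$ is true, this order has the following property:
\begin{itemize}
\item[$(*)$] for every condition $(a',v)$ of a gate $a$, either $a'$ precedes $a$, or $v\in\cS$, or $v$ is the token of a gate that precedes $a$.
\end{itemize}

\noindent\textbf{The strategy.} Jobs that have already been probed are always skipped. The strategy begins with a \emph{climb}, at level $0$. At level $k$, it does the following.
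\begin{enumerate}
\item Probe a set $V_k\subseteq V$. The set $V_0$ is the union of the blocks of $\cS$. If $2\le k\le d$ and mines have been found in both $T_1$ and $T_2$, they select a condition $(a',v)$, and $V_k$ is the union of the blocks $J_{v'}$ with $v'[k]\ne v[k]$. In all other cases, $V_k=\emptyset$.
\item For each ladder in turn, probe its rungs of height at least $kb$ from bottom to top. If $k=1$, take the ladders in the order of $e$, where $e$ is the tag of the mine found in $T_1$, and probe $J_{\tau_a}$ right after ladder $a$.
\end{enumerate}
If a mine is found in some $T_{k'}$, then $k'>k$, and the climb moves at once to level $k'$. If a mine is found in $V$, the climb ends, and we probe $H$, then $V$, then all other jobs.

The climb also ends when step~2 is completed. We then probe $V$, followed by the remaining rungs. These are grouped in \emph{bands}, where band $k$ has the heights $(k-1)b,\ldots,kb-1$. We take the bands from highest to lowest, and each band by increasing height.

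One rule overrides the above as soon as $m-1$ mines have been found. Say that the pair $(A,B)$ of a link is \emph{indicated} if one of these mines lies in $B$ or two of them lie in $A$. The \emph{cells} are the rungs, the set $V$, and both sets of each indicated pair. We probe the remaining jobs in non-increasing order of the size of their smallest cell.

This rule does not change which mine is found last, so we may ignore it in the next proof.

\begin{lemma}\label{lem.last}
Consider a hypothesis $h$ and a set $I$ of $m$ mines with $\nu_h(I)>0$.
\begin{enumerate}
\item If the last mine lies in $A$, then $|I\cap A|\ge r$. The only exception is that $h$ is the price, and $I$ has one mine in $V_0$ and $m-1$ mines in $H$.
\item If $h$ is a link and the last mine lies in $A\cup B$, then $(A,B)$ is indicated.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $k$ be the level of $h$. The climb finds at most one mine in each $T_i$, and at most one in $V$.

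\emph{Links.} Write $X=X_{a,y}$ and $Y=X_{a,y+1}$. There is no mine in $V$, and the level stays at most $k$ until a mine is found in $X\cup Y$. Since $y\ge kb$, the climb finishes $X$ before touching $Y$, unless it finds a mine in $X$ and $X\subseteq T_{k'}$ for some $k'>k$. In that case, both rungs lie in band $k'$, and again $X$ is finished before $Y$ is touched. After the climb, whatever remains of $X\cup Y$ is probed before $T_1,\ldots,T_k$.

Hence, if the last mine lies in $A\cup B$, the context contains at most $k$ mines. So $A\cup B$ contains at least $r\ge3$ mines, and two of them are among the first $m-1$. The pair is therefore indicated. If the last mine lies in $A$, then $B$ contains no mine, and $|I\cap A|\ge r$.

\emph{Other hypotheses.} Here $A\subseteq H$, or $A\subseteq V$ and $B$ is a rung outside $H$. In both cases, $A$ is finished before any job of the context or of $B$ is probed outside the climb. Suppose that the last mine lies in $A$ and $|I\cap A|<r$. Then the climb finds $k+1$ mines outside $A$. It must find one in each of $T'_1,\ldots,T'_k$, and then one in $B$ at level $k$.

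For the price, this is the stated exception. For a lock of level $0$, it is impossible because $B\cap V_0=\emptyset$. For a lock of level $1$, the climb touches $B$ at that level only after finishing $A$, so the last mine is not in $A$. For a filter, it is impossible because $B\cap V_k=\emptyset$.

For a penalty, the mines in $T'_1$ and $T'_2$ select a condition $(a',v)$ of gate $a$, and the climb reaches ladder $a$ at level $1$. As $B$ still contains an unprobed job at level $d$, gate $a'$ does not precede $a$. By $(*)$, the block $J_v$ was probed before the climb left level $1$. The sets $J_v,V_2,\ldots,V_d$ were thus all probed without ending the climb, so they contain no mine. Since addresses are distinct, they cover $A$. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem.yes}
The strategy has cost $O(W^4U)$.
\end{lemma}
\begin{proof}
Let $\iota(I)$ be $m$ plus the sum, over all pairs of mines in a common rung, of the number of positions where their words agree. At most $\iota(I)=O(\kappa)$ pairs are indicated. If the last mine lies in a cell of size $x$, every job probed after it lies in a cell of size at most $x$. Rung sizes double along each ladder, so
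\begin{equation}\label{eq.R}
R(I)\le(2s+1+2\iota(I))\,x=O(\kappa x).
\end{equation}
Under any hypothesis, the sets $I$ have total intensity $O(1)$. Those with $|I\cap A|\ge r$ have total intensity $O(\theta^r)=O(1/\rho)$.

Consider a hypothesis that is not a link. Each job of the context or of $B$ lies in a cell of size at most $\beta$, and each job of $A$ lies in a cell of size at most $\rho\beta$. By Lemma~\ref{lem.last} and~\eqref{eq.R}, the hypothesis costs $O(\kappa\varphi_0U)$, apart from the exception. There are $O(N^3)$ such hypotheses, for a total of $O(U)$. In the exceptional case, $V_0$ has intensity at most $w/N$, and $R(I)\le n\le3\rho\beta$. It costs at most
\[
\frac{\varphi U}{\beta}\cdot\frac wN\cdot\theta^{m-1}\cdot3\rho\beta=3W^4U .
\]

Now consider a link. If the last mine lies in the context, its rung has size at most $\Lambda^{k-1}U\le\kappa^2\beta/\Lambda\le\beta/\kappa$, so $R(I)=O(\beta)$. Otherwise $A$ and $B$ are cells, and~\eqref{eq.R} holds with $x=\rho\beta$ or $x=\beta$, respectively.

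Two independent uniform jobs from any one of the sets $A,B,T_1,\ldots,T_k$ have words that agree in at most $2$ positions on average. Jobs from different sets lie in different rungs. So, once we fix the number of mines in each set, the sum of $\nu_h(I)\iota(I)$ is $O(\theta^{|I\cap A|})$. By Lemma~\ref{lem.last}, the link costs $O(s\varphi U)$. All links together cost $O(s^2\ell U)=O(W^3U)$.
\end{proof}

\subsection{Negative systems}

Suppose that the system is negative and that some strategy has cost at most $c_1gW^4U\le W^5U$, where $c_1>0$ is a small constant. We derive a contradiction.

A \emph{history} of level $k$ is a sequence $\sigma=(j_1,\ldots,j_k)\in T_1\times\cdots\times T_k$ whose jobs are found in this order when they are the only mines. Its \emph{run} is the sequence of probes that follows $j_k$ in that case. The run of the empty history starts with the first probe. The \emph{mass} of $\sigma$ is $\prod_{i\le k}1/|T_i|$. We first compute the cost of breaking a rule.

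\begin{lemma}\label{lem.charge}
Consider a hypothesis of level $k$ and a history $\sigma\in T'_1\times\cdots\times T'_k$. Suppose that, at some moment, the run of $\sigma$ has probed at least $x\beta$ jobs of $B$, while at least $u\rho\beta\ge m$ jobs of $A$ are unprobed. Under this hypothesis, the sets of mines whose part in the context is exactly $\sigma$ cost
\[
\Omega\bigl(\mathrm{mass}(\sigma)\cdot\varphi U\cdot\rho\theta^{r-1}\cdot xu^r\bigr).
\]
\end{lemma}
\begin{proof}
Let $A'$ be the unprobed part of $A$. Take as mines the jobs of $\sigma$, one of the probed jobs $j\in B$, and $r-1$ jobs of $A'$. The strategy follows the run of $\sigma$ until it finds $j$, and $A'$ is untouched at that moment.

For fixed $j$, map each $(r-1)$-subset of $A'$ to the positions of its elements in the order in which the strategy then probes $A'$. The strategy is deterministic, so this map is injective. It is thus a bijection onto the $(r-1)$-subsets of $[|A'|]$. Counting only jobs of $A'$, the sum of $R(I)$ over these choices is at least $\binom{|A'|}{r}\ge(u\rho\beta/r)^r$. It remains to multiply by the prior $\varphi U/\beta$, by the intensity $\mathrm{mass}(\sigma)\beta^{-1}(\theta/(\rho\beta))^{r-1}$, and by the $x\beta$ choices of $j$.
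\end{proof}

These charges add up over distinct pairs of a hypothesis and a history. The requirement $u\rho\beta\ge m$ holds in all uses below because $U\ge U_0$.

Let $\eta=1/(10m)$. Each history will have some \emph{watched} ladders and \emph{protected} items. Its \emph{deadline} is the first moment of its run at which, on some watched ladder, at most a fraction $\eta$ of the rung of height $kb$ is unprobed.
\begin{itemize}
\item At level $0$, all ladders are watched and all tokens are protected. Let $\cS$ be the set of inputs whose blocks are more than half probed at the deadline of the empty history.
\item At level $1$, let $e$ be the tag of $j_1$. We only consider histories for which $\Gamma_e$ rejects $\cS$. We watch the gates of $\Gamma_e$ that are false on $\cS$. We protect their tokens and the inputs outside $\cS$.
\item At levels $2,\ldots,d$, let $(a',v)$ be the condition selected by $j_1$ and $j_2$. We watch only $a'$ and protect only $v$.
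\end{itemize}
A history of level $k$ is \emph{fresh} if, when its run starts, the probed fraction is at most $k\eta$ in each rung of height at least $kb$ of a watched ladder, and at most $1/2+k\eta$ in each protected block. It is \emph{obedient} if, up to the deadline, its run probes at most a fraction $\eta$ of each rung of height greater than $kb$ of a watched ladder, and of each protected block.

\begin{lemma}\label{lem.obey}
At each level $k\le d$, the fresh histories that are not obedient have total mass at most $W^{-m}$.
\end{lemma}
\begin{proof}
First, let $\sigma$ be a fresh history that violates the requirement on rungs. Consider the first moment at which this happens, say for a rung $Y$, and let $X$ be the rung below $Y$. The unprobed fraction $u$ of $X$ is at least $\eta$. Indeed, if $X$ has height $kb$, the deadline has not been reached. Otherwise, at most a fraction $(k+1)\eta$ of $X$ is probed.

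Let $(A_t,B_t)$, for $t\in[\kappa]^2$, be the links of level $k$ between $X$ and $Y$. Let $u_t$ be the unprobed fraction of $A_t$, and let $x_t$ be the fraction of $B_t$ probed by the run. The $\kappa$ letters of a uniform job of $X$ are independent. Bessel's inequality, applied to the indicator of the unprobed set, gives
\[
\sum_{t_1}\frac1\kappa\sum_{t_2}\bigl(u_{(t_1,t_2)}-u\bigr)^2\le1 .
\]
Thus $u_t\ge\eta/2$ for all but $4\kappa/\eta^2$ indices $t$. Since $\sum_tx_t>\eta\kappa^2$ and $x_t\le1$, we obtain $\sum_tx_tu_t^r=\Omega(\kappa^2)$. By Lemma~\ref{lem.charge} and~\eqref{eq.theta}, these links charge $\Omega(\mathrm{mass}(\sigma)W^{m+6}U)$. The total mass of such histories is therefore $O(W^{-m-1})$.

Next, let $\sigma$ be fresh and meet the requirement on rungs, but violate it for a protected block $J_v$. There is a hypothesis of level $k$ whose context contains $\sigma$, whose set $B$ contains $J_v$, and whose set $A$ is the top of a watched ladder. For $k\le1$ it is a lock; note that gate $s$ is watched. For $k\ge2$ it is a filter. At the deadline, Lemma~\ref{lem.charge} applies with $x=\eta/N$ and $u=1/2$. It charges $\Omega(\mathrm{mass}(\sigma)\varphi_0\Lambda^{1/m}U/N)=\Omega(\mathrm{mass}(\sigma)N^{m+7}U)$. The total mass of these histories is also $O(W^{-m-1})$.
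\end{proof}

\begin{lemma}\label{lem.mass}
For $0\le k\le d$, the fresh and obedient histories of level $k$ have total mass at least $(5s)^{-k}$.
\end{lemma}
\begin{proof}
The empty history is fresh and has mass $1$, so it is obedient by Lemma~\ref{lem.obey}. At its deadline, apply Lemma~\ref{lem.charge} to the price, with $x=\omega(\cS)/(2N)$ and $u=1/2$. The charge is $\Omega(W^4U\omega(\cS)/w)$. For $c_1$ small enough, this forces $\omega(\cS)\le gw$. Hence at least half of the circuits reject $\cS$.

Let $\sigma$ be fresh and obedient, of level $k<d$, and let $a$ be the ladder that determines its deadline. By then, the run has probed at least a fraction $1-(k+1)\eta\ge9/10$ of $X_{a,kb}$. We extend $\sigma$ by one of these jobs, chosen as follows.
\begin{itemize}
\item If $k=0$, we require a tag $e$ such that $\Gamma_e$ rejects $\cS$.
\item If $k=1$, gates $a$ and $s$ are false. By the definition of conditions, $a$ has a condition $(a',v)$ in which $a'$ is watched and $v$ is protected. We require the side that selects this condition.
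\item If $k\ge2$, there is no requirement.
\end{itemize}
In each case, at least a quarter of the rung qualifies.

Every such extension is fresh. Indeed, its watched ladders and protected items are among those of $\sigma$, which is fresh and obedient. The only exception is the inputs outside $\cS$ when $k=0$, and their blocks are at most half probed by definition.

By induction and Lemma~\ref{lem.obey}, the mass at level $k+1$ is at least $(5s)^{-k}/(4s)-W^{-m}$. This is at least $(5s)^{-k-1}$, because $s\le W$ and $k+1\le m-3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.game}]
Lemma~\ref{lem.yes} handles positive systems. For a negative system, take a fresh and obedient history of level $d$, with selected condition $(a',v)$. At its deadline, the run has probed at least half of $X_{a',db}$, and at least a quarter of $J_v$ is unprobed. The history lies in the context of a penalty with $B=X_{a',db}$ and $A\supseteq J_v$. Apply Lemma~\ref{lem.charge} with $r=3$, $x=1/2$ and $u=1/(4N)$, and sum over these histories. By Lemma~\ref{lem.mass}, the cost is
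\[
\Omega\bigl((5s)^{-d}\varphi_0\Lambda^{1/m}N^{-3}U\bigr)=\Omega(N^8U).
\]
This exceeds $W^5U$, a contradiction. Hence $\val\ge c_1gW^4U$.
\end{proof}

\subsection{Back to scheduling}

\begin{proof}[Proof of Theorems~\ref{th.main} and~\ref{th.det}]
Given a formula with $M$ clauses, apply Theorem~\ref{th.circuits} with a small parameter $\varepsilon_1$, and then Theorem~\ref{th.game} and Lemma~\ref{lem.embed}. We take $\delta=N^{-C}$ for a large integer constant $C$, and $U=U_0\delta^{-mK-1}$. The quantities $K$, $n/U$, $\Pi$ and $1/\min_h\pi_h$ are bounded by $N^{O(1)}$, independently of $U$. So $\delta$ is a valid choice, and the error term of Lemma~\ref{lem.embed} is $O(n^2U)$. The instance is built in time polynomial in $n$, and
\begin{equation}\label{eq.n}
\log n=O(K\log N+\kappa\log\kappa)\le W^{O(1)}|\cV|^{1/d}\le M^{O(\varepsilon_1)}|\cV|^{1/d}.
\end{equation}
The constants in these exponents depend only on $m$.

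Put $\Theta=n^2W^4U$. If the system is positive, then $\OPT=O(\Theta)$. If it is negative, pure realizations contribute $\Omega(g\Theta)$ to the cost of every deterministic policy. In particular, $\OPT=\Omega(g\Theta)$.

Now run the scheduling algorithm, fixing all its random bits and those of its policy. By simulating the at most $Kn^m$ pure realizations, compute their contribution to the cost. For a negative system, the result is always $\Omega(g\Theta)$. For a positive system and an algorithm of ratio $\alpha$, it is $O(\alpha\Theta)$ with probability at least $9/10$ by Markov's inequality, and with certainty if the algorithm is deterministic. In all cases below, $\log n\le M$. Hence $\alpha=(\log n)^{\gamma/2}=o(g)$ suffices to decide the formula.

For Theorem~\ref{th.main}, we use the randomized version of Theorem~\ref{th.circuits}. Then~\eqref{eq.n} gives $\log n\le M^{1/d+O(\varepsilon_1)}$. Since $d-\varepsilon>1$, the whole procedure takes time $M^{O(1)}+\exp(O((\log n)^{d-\varepsilon}))$. This is $2^{o(M)}$ for $\varepsilon_1$ small enough, which contradicts randomized ETH.

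For Theorem~\ref{th.det}, the deterministic version gives $\log n\le M^{4/d+O(\varepsilon_1)}$. If $m\ge8$, then $d\ge5$, and time polynomial in $n$ is $2^{o(M)}$. Finally, if $\mathsf{NP}\not\subseteq\mathsf{SUBEXP}$, there is $0<\varepsilon_0<1$ such that 3-SAT cannot be decided in time $2^{O(M^{\varepsilon_0})}$. It then suffices to take $d>4A/\varepsilon_0$.
\end{proof}

\section{Conclusions and Perspectives}

Under randomized ETH, the expected sum of completion times on any fixed number $m\ge5$ of identical machines has approximability $(\log n)^{\Theta(1)}$. For classification models, this means that even exact error probabilities cannot be exploited efficiently up to a constant factor on parallel machines. Our proof uses independent jobs and very rare errors, so it does not cover the exact counts of~\cite{DFL}.

Three questions remain. Our exponent $c$ is small and depends on $m$, and the optimal exponent is unknown. The cases of two, three and four machines are open, since we need three mines for a link and two more for addresses. Finally, Theorem~\ref{th.main} leaves room for a constant ratio in time $\exp((\log n)^{O(m)})$, which would match the form of our bound on the running time.

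\appendix

\section{Proof of Lemma~\ref{lem.lines}}\label{app.lines}

Let $\zeta=1/(140G)$ and $Y=\lceil G(\mu/\zeta)^\mu\rceil=O(G^{\mu+1})$. For $C_\mu$ large enough, we have $Y\Delta\le\zeta q$ and $Y^2\le C_\mu G^{2\mu+2}$.

\medskip\noindent\textbf{Interpolation.} There are at least $(Y+1)(\zeta q/\mu)^\mu>|Z|$ monomials of total degree at most $\zeta q$ in $x=(x_1,\ldots,x_\mu)$ and degree at most $Y$ in $y$. Hence some nonzero combination $Q(x,y)$ of them vanishes on $Z$.

Let $Q_i=\partial^iQ/\partial y^i$ for $0\le i\le\deg_yQ$. Since $q$ is a prime larger than $Y$, these polynomials are nonzero. The last one, denoted $Q_*$, depends only on $x$. Substituting for $y$ a polynomial of degree at most $\Delta$ in any $Q_i$ gives degree at most $2\zeta q$.

Let $\cP$ be the set of polynomials $P$ of degree at most $\Delta$ such that $Q_i(x,P(x))$ is the zero polynomial for some $i$. Then $|\cP|\le Y^2$.

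\medskip\noindent\textbf{Solutions on a line.} Pick $(x,u)$ uniformly. Call the pair \emph{regular} if $Q_*(x+tu)$ is a nonzero polynomial in $t$. By the Schwartz--Zippel lemma, this fails with probability at most $\zeta$. A \emph{solution} of a regular pair is a polynomial $f$ of degree at most $\Delta$ with $(x+tu,f(t))\in Z$ for all $t$.

For a solution $f$, the polynomial $Q(x+tu,f(t))$ has $q$ roots, so it is zero. Consequently, a regular pair has at most $Y$ solutions. Two solutions agree at no more than $\Delta$ values of $t$. So each solution accounts for at least $q-Y\Delta\ge q/2$ pairs $(t,y)$ with $(x+tu,y)\in Z$ that belong to no other solution. The expected number of such pairs is at most $Gq$. Counting zero for irregular pairs, the expected number of solutions is at most $2G$.

\medskip\noindent\textbf{Singular solutions.} For a solution $f$, let $i\ge0$ be the least index such that $Q_{i+1}(x+tu,f(t))$ is a nonzero polynomial. It exists by regularity. Call $f$ \emph{singular} if this polynomial vanishes at $t=0$.

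Replacing $(x,u)$ by $(x+t_0u,u)$ preserves the uniform distribution and regularity, and it shifts the solutions. Each solution becomes singular for at most $2\zeta q$ values of $t_0$. Hence a singular solution exists with probability at most $4\zeta G$.

\medskip\noindent\textbf{Nonsingular solutions.} Let $f$ be a nonsingular solution and $y_0=f(0)$. Its index $i$ is the least one with $Q_{i+1}(x,y_0)\ne0$, so it is determined by $(x,y_0)$. By the implicit function theorem for formal power series, there is a unique series $\Phi(z)$ in $\mu$ variables with $\Phi(0)=y_0$ and $Q_i(x+z,\Phi(z))=0$. Define $P$ by letting $P(x+z)$ be the truncation of $\Phi(z)$ to degree $\Delta$. This polynomial depends only on $(x,y_0)$.

The same uniqueness in one variable gives $f(t)=\Phi(tu)$. Since $f$ has degree at most $\Delta$, we get $f(t)=P(x+tu)$. In particular, $f(0)=P(x)$ and $Q_i(x+u,P(x+u))=0$. If $P\notin\cP$, the last equation holds for at most a fraction $2\zeta$ of the directions $u$. Summing over $(x,y_0)\in Z$, a nonsingular solution with $P\notin\cP$ exists with probability at most $2\zeta G$.

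Altogether, $(x,u)$ fails to be good with probability at most $\zeta+6\zeta G\le1/20$. \qed

\end{document}
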